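# Exact Error Rates for Anytime Good Arm Identification under Fixed-Confidence Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In good arm identification (GAI), a learner must return an arm whose mean exceeds a threshold, or report that there is none. Jourdan, Delahaye-Duriez and Réda showed that one sampling rule, APGAI, has guarantees both at fixed confidence and at any deterministic time. We ask how fast the anytime error can decay when the sampling rule must be asymptotically optimal at fixed confidence, and we answer exactly for Gaussian arms. When a good arm exists, the best possible error at time $t$ is $\exp(-t/(2\Lambda)+o(t))$, where $\Lambda$ is the largest eigenvalue of an explicit matrix of gaps. A rule attaining this cannot beat a companion eigenvalue when no good arm exists. We prove that APGAI has exactly these rates on every instance, but is suboptimal at fixed confidence whenever two good arms have different means. We then give a variant that keeps the same error rates and is asymptotically optimal at fixed confidence on every instance.

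## 1 Introduction

In pure exploration, a learner samples from unknown distributions, called *arms*, to answer a question about them. In GAI, the question is whether some arm has a mean above a known threshold and, if so, which one.

Performance is usually measured in one of two ways. In the *fixed-confidence* setting, the learner decides when to stop, must be wrong with probability at most $\delta$, and minimizes its expected number of samples. In the *anytime* setting, it is interrupted at a deterministic time $t$ that it does not know, and minimizes its probability of error. An experiment can end in either way, so one would like a single sampling rule that serves both.

Jourdan, Delahaye-Duriez and Réda (2026), henceforth JDR, proposed such a rule for GAI. Their algorithm APGAI has exponentially small error at all large times. At fixed confidence, it is asymptotically optimal when there is no good arm. When good arms exist, they regard both of their guarantees as suboptimal, and they conjecture that the true error rate is better than their bound.

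These guarantees cannot be judged separately, because fixed-confidence optimality restricts how a rule may sample. We therefore ask:

*Among the sampling rules that are asymptotically optimal at fixed confidence, how small can the probability of error at time $t$ be?*

### 1.1 Problem Statement

There are $K\ge2$ arms, and we translate the threshold to $0$. Arm $a$ yields i.i.d. observations $X_{a,1},X_{a,2},\dots$ with mean $\mu_a\ne0$, independently of the other arms. They are $1$-sub-Gaussian: $\mathbb E e^{s(X_{a,1}-\mu_a)}\le e^{s^2/2}$ for all $s$. A *Gaussian instance* has arms $\mathcal N(\mu_a,1)$.

Let $\mathcal G=\{a:\mu_a>0\}$ be the set of good arms, $\mathcal B$ its complement, and $m=|\mathcal G|$. The instance is *null* if $m=0$. We write
$$\Delta_a=|\mu_a|,\quad \Delta_{\min}=\min_a\Delta_a,\quad \mu_\star=\max_a\mu_a,\quad H_A=\sum_{a\in A}\Delta_a^{-2},\quad H_1=H_{[K]}.$$

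*Anytime algorithm.* After $t$ rounds, an anytime algorithm chooses the next arm $a_{t+1}$ and a recommendation $\hat a_t\in[K]\cup\{\emptyset\}$. It may randomize, but it uses neither a budget nor a risk. It errs if $\hat a_t\notin\mathcal G$ when $m\ge1$, or if $\hat a_t\ne\emptyset$ when $m=0$. Let $P^{\rm err}_\mu(t)$ be the probability of error. The *error rates* are
$$\overline R(\mu)=\limsup_{t\to\infty}\frac{t}{\log(1/P^{\rm err}_\mu(t))},\qquad \underline R(\mu)=\liminf_{t\to\infty}\frac{t}{\log(1/P^{\rm err}_\mu(t))}.$$
Smaller rates are better.

*Fixed confidence.* A stopping time $\tau_\delta$ with a final answer is *$\delta$-correct* if, on every instance, it stops with a wrong answer with probability at most $\delta$. On Gaussian instances this forces $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\log(1/\delta)\ge T^\star(\mu)$, where
$$T^\star(\mu)=2H_1\ \text{ if } m=0,\qquad T^\star(\mu)=2\mu_\star^{-2}\ \text{ if } m\ge1$$
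(Degenne and Koolen, 2019; JDR, Lemma 1). *Asymptotic optimality* means that the corresponding $\limsup$ is at most $T^\star(\mu)$. Our lower bounds need this only on null instances.

**Definition 1.** An anytime algorithm is *null-optimal* if both conditions hold:

- Its probability of error tends to $0$ on every null Gaussian instance.
- Its sampling rule admits stopping times and final answers that are $\delta$-correct on all Gaussian instances and asymptotically optimal on the null ones.

*Complexity.* For a nonempty $A\subseteq[K]$ and an integer $j\ge1$, let $\Gamma_j(A)$ be the unique $\Gamma>\max_{b\in A}\Delta_b^{-2}$ such that
$$\sum_{b\in A}\frac1{\Gamma\Delta_b^2-1}=j. \tag{1}$$
This is the largest eigenvalue of the matrix with entries $(\mathbb 1\{b=c\}+1/j)/(\Delta_b\Delta_c)$, for $b,c\in A$. Set $\Gamma_j(\emptyset)=0$. Then $\Gamma_j$ is nondecreasing in $A$. We define
$$\Lambda(\mu)=\begin{cases}\max\{\Gamma_m(\mathcal B),\ \Delta_{\min}^{-2}\}&\text{if } m\ge1,\\[2pt] \max_{r\in[K]}\Gamma_1([K]\setminus\{r\})&\text{if } m=0.\end{cases}$$
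Lemma 12 gives
$$\max\Big\{\frac{H_{\mathcal B}}m,\Delta_{\min}^{-2}\Big\}\le\Lambda\le\frac{H_{\mathcal B}}m+\Delta_{\min}^{-2}\quad(m\ge1),\qquad H_1\le\Lambda<2H_1\quad(m=0). \tag{2}$$
In particular, $\Lambda\ge\Delta_{\min}^{-2}$ on every instance.

### 1.2 Contributions

First, we prove a finite-time bound with rate $2\Lambda$ for APGAI (Theorem 2). Second, we show that no null-optimal algorithm has a better rate on any Gaussian instance with a good arm. One that matches this rate cannot beat $2\Lambda$ on any null instance either (Theorem 4). So $2\Lambda$ is the exact rate of APGAI. Third, we introduce S-APGAI, which has the same rate and is asymptotically optimal at fixed confidence on every Gaussian instance (Theorems 3 and 7).

We also obtain the exact asymptotic sample complexity of APGAI (Proposition 8) and the exact error rate of the thresholding algorithm APT (Corollary 6). Table 1 compares the guarantees.

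| Algorithm | Error rate, $m=0$ | Error rate, $m\ge1$ | Sample complexity, $m=0$ | Sample complexity, $m\ge1$ |
|---|---|---|---|---|
| Uniform [JDR] | $2K\Delta_{\min}^{-2}$ | $4K\mu_\star^{-2}$ | $2K\Delta_{\min}^{-2}$ | $2K\mu_\star^{-2}$ |
| Sticky Track-and-Stop | – | – | $2H_1$ | $2\mu_\star^{-2}$ |
| APGAI [JDR] | $18H_1$ | $4H_1$ | $2H_1$ | $2H_{\mathcal G}$ |
| APGAI [this paper] | $2\Lambda$ | $2\Lambda$ | $2H_1$ | $2\sum_{a\in\mathcal G}p_a\Delta_a^{-2}$ |
| S-APGAI [this paper] | $2\Lambda$ | $2\Lambda$ | $2H_1$ | $2\mu_\star^{-2}$ |

*Table 1: Guarantees on Gaussian instances. Sample complexities are divided by $\log(1/\delta)$, as $\delta\to0$. The first three rows are upper bounds and the last two are exact. The probability vector $p$ is defined in Proposition 8.*

### 1.3 Related Works

Fixed-confidence GAI and its variants are studied by Kaufmann et al. (2018), Kano et al. (2019) and Tabata et al. (2020), who introduced the index used by APGAI. Sticky Track-and-Stop (Degenne and Koolen, 2019) attains $T^\star$, and Li and Cheung (2026) obtain non-asymptotic bounds that are tight up to logarithmic factors. These results concern the stopping time. Balagopalan et al. (2026) turn fixed-confidence best arm algorithms into fixed-budget ones, at the cost of logarithmic factors and a different sampling rule.

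Without a restriction on the algorithms, one cannot match the best static allocation on every GAI instance (Degenne, 2023). For best arm identification, Komiyama et al. (2022) bound the error exponent through the allocation used on an alternative instance, and they leave open whether this bound is attainable. Komiyama et al. (2025) attain it within a factor $2$. The difficulty is that tracking can fail on the rare paths that determine the exponent.

The closest work is that of Li and Wan (2026). For best arm identification, they characterize when converging to a prescribed allocation forces the error exponent to be zero. Part (i) of our lower bound starts from the same change of measure, due to Kaufmann et al. (2016). For GAI, we determine the value of the best exponent and attain it on all instances with one algorithm.

Analyzing an index policy through the most extreme level reached by its indices appears in Ouhamma et al. (2021). They obtain the rate $8H_1$, in our normalization, for a version of APT (Locatelli et al., 2016). Running minima play a similar role in the study of greedy selection by Li, Fan and Hong (2023). We get exact constants by charging the same observations both for reaching that level and for ending on the wrong side of the threshold (Lemma 9).

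## 2 Sticky Anytime Sampling Rule

*Notation.* Let $S_a(n)=\sum_{i\le n}X_{a,i}$ and $Z_a(n)=S_a(n)/\sqrt n$. Let $N_a(t)$ be the number of pulls of arm $a$ in the first $t$ rounds. Its current *sum*, *index* and empirical mean are $S_{a,t}=S_a(N_a(t))$, $Z_{a,t}=Z_a(N_a(t))$ and $\hat\mu_{a,t}=S_{a,t}/N_a(t)$.

*APGAI.* After pulling each arm once, APGAI pulls $a_{t+1}\in\arg\max_aZ_{a,t}$. It recommends $a_{t+1}$ if that arm's index is positive, and $\emptyset$ otherwise.

*S-APGAI.* Our variant works in epochs. Let $t_0=0$ and $t_k=K\,(k+1)!$ for $k\ge1$. Epoch $k$ consists of the rounds in $(t_{k-1},t_k]$.

> **Algorithm 1: S-APGAI (Sticky APGAI), epoch $k$**
>
> 1. *Forced pulls.* Pull each arm once.
> 2. Let $c$ be the lowest-numbered arm whose empirical mean is within $k^{-1/3}$ of the largest.
> 3. *Regular pulls.* In each remaining round of the epoch, first replace $c$ by an arm of largest index if the sum of $c$ is nonpositive. Then pull $c$.
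>
> *Recommendation at any time $t\ge K$:* an arm of largest sum $S_{a,t}$ if that sum is positive, and $\emptyset$ otherwise.

*Differences to APGAI.* Steps 1 and 2 eventually move the sampling to a best arm. Forced exploration was proposed as an empirical remedy by JDR, and a fixed order for near ties is borrowed from Degenne and Koolen (2019).

Two further choices preserve the error rate. An arm with a positive sum is abandoned at most once per epoch, and only the last two epochs have non-negligible length. Also, the recommendation compares sums rather than indices. This lets the cost of a false recommendation offset the time spent on an abandoned good arm.

*Memory and computational cost.* Both are $O(K)$ per round.

## 3 Anytime Guarantees on the Probability of Error

Theorems 2 and 3 hold on every sub-Gaussian instance. They are proved in Appendices B and C.

**Theorem 2.** *For $t\ge\max\{K,10\}$, APGAI satisfies*
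$$P^{\rm err}_\mu(t)\le\exp\Bigg(1-\frac{\big(\sqrt{t'}-6\sqrt{H_1\log t}\big)_+^2}{2\Lambda}\Bigg),\qquad t'=\Big(t-K-\frac{4t}{\log(1+t/K)}\Big)_+ .$$
*In particular, $\overline R(\mu)\le2\Lambda(\mu)$.*

**Theorem 3.** *For $t$ in an epoch $k\ge3$, S-APGAI satisfies*
$$P^{\rm err}_\mu(t)\le\exp\Bigg(1-\frac{\big(\sqrt{t-3K}-\sqrt{t/k+2}-3\sqrt{K\Lambda\log t}\big)_+^2}{2\Lambda}\Bigg).$$
*In particular, $\overline R(\mu)\le2\Lambda(\mu)$.*

Informally, $\Lambda$ arises as follows. Suppose that each good arm starts with an observation near $-x$, which costs $mx^2/2$ in log-probability. The good arms are then ignored until the indices of all bad arms have fallen to $-x$. At a further cost $z_b^2/2$, bad arm $b$ takes $(x+z_b)^2/\Delta_b^2$ pulls to get there. The largest ratio of time to cost is $2\Gamma_m(\mathcal B)$. Alternatively, one arm can linger near the threshold, which gives the ratio $2\Delta_{\min}^{-2}$.

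*Comparison with earlier bounds.* By (2), the contribution of the bad arms is divided by $m$. This confirms the conjecture of JDR that additional good arms improve the rate, up to the floor $2\Delta_{\min}^{-2}$. When all gaps are equal and $m\ge1$, we get $2\Lambda=2H_1/m$, against their $4H_1$. On null instances, $2\Lambda<4H_1$ replaces $18H_1$.

*Unverifiable sample complexity.* Let $U_\delta$ be the least deterministic time from which no error occurs, with probability at least $1-\delta$. Summing either bound over $t$ gives $\limsup_{\delta\to0}U_\delta/\log(1/\delta)\le2\Lambda$.

### 3.1 Lower Bound under Fixed-Confidence Optimality

The next theorem, proved in Appendix D, holds instance by instance.

**Theorem 4.** *Consider any null-optimal anytime algorithm.*

*(i) On every Gaussian instance with a good arm, $\underline R(\mu)\ge2\Lambda(\mu)$.*

*(ii) If $\overline R\le2\Lambda$ on all Gaussian instances with exactly one good arm, then $\underline R(\mu)\ge2\Lambda(\mu)$ on every null Gaussian instance.*

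APGAI and S-APGAI are null-optimal by Theorems 2, 3 and 7, and both satisfy the hypothesis of (ii). This answers our question.

**Corollary 5.** *On every Gaussian instance, APGAI and S-APGAI both satisfy*
$$P^{\rm err}_\mu(t)=\exp\Big(-\frac{t}{2\Lambda(\mu)}+o(t)\Big).$$
*No null-optimal algorithm has a better rate on an instance with a good arm. One that has a better rate on some null instance has a worse rate on some instance with one good arm.*

On a null instance, the maximum defining $\Lambda$ is attained when $r$ has the largest gap. The proof of (ii) shows that recommending this arm, the worst one, already accounts for the full error exponent.

*Comparison with uniform sampling.* On null instances, Lemma 12 gives $\Lambda\le K\Delta_{\min}^{-2}$, so our rate never exceeds the uniform one in Table 1. With good arms, uniform sampling has rate at most $4K\mu_\star^{-2}$, whereas every null-optimal algorithm has rate at least $2\Delta_{\min}^{-2}$. A single arm near the threshold, even a good one, therefore makes the cost of fixed-confidence optimality arbitrarily large.

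### 3.2 Consequence for Thresholding Bandits

In thresholding bandits, the learner must report the sign of every mean. APT pulls each arm once, then pulls an arm minimizing $|Z_{a,t}|$, and reports the empirical signs. The same arguments give its exact rate (Appendix D.4).

**Corollary 6.** *On every Gaussian instance, APT has $\overline R=\underline R=2\max_r\Gamma_1([K]\setminus\{r\})$, which lies in $[2H_1,4H_1)$.*

## 4 Fixed Confidence Guarantees

*Stopping rule.* Let $c(t,\delta)=\log(2Kt^2/\delta)$. We stop at the first time $\tau_\delta=t\ge K$ such that
$$\Big(\hat a_t\ne\emptyset\ \text{ and }\ Z_{\hat a_t,t}\ge\sqrt{2c(t,\delta)}\Big)\quad\text{or}\quad\max_aZ_{a,t}\le-\sqrt{2c(t,\delta)}, \tag{3}$$
and we return $\hat a_t$. For APGAI, this is the likelihood ratio rule used by JDR, with a simpler threshold. Both results of this section are proved in Appendix E.

**Theorem 7.** *With the stopping rule (3), APGAI and S-APGAI are $\delta$-correct. On every sub-Gaussian instance, S-APGAI satisfies*
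$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}\le T^\star(\mu).$$
*APGAI satisfies this inequality on null instances.*

JDR argue informally that APGAI settles on one good arm, which need not be the best. The next result proves this, and shows that a modification was needed.

**Proposition 8.** *On a Gaussian instance with $m\ge1$, let $M_a=\inf_{n\ge1}Z_a(n)$ and $p_a=\mathbb P(M_a>M_b\text{ for all }b\ne a)$. Then $p_a>0$ for each good arm, $\sum_{a\in\mathcal G}p_a=1$, and APGAI satisfies*
$$\lim_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}=2\sum_{a\in\mathcal G}p_a\Delta_a^{-2}.$$
*This equals $T^\star(\mu)$ if and only if all good arms have the same mean.*

## 5 Perspectives

For Gaussian GAI, one anytime algorithm has both the optimal sample complexity and, in the sense of Corollary 5, the best error rate compatible with it.

These optimality statements are asymptotic. The lower-order terms in Theorems 2 and 3 vanish slowly, so the bound of JDR can be smaller at moderate times, and the factorial epochs were chosen for the proof rather than for practice. We have not described how much can be gained on null instances by giving up the optimal rate elsewhere. Finally, our lower bounds use arbitrarily negative means, so the exact answer for bounded rewards remains open.

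## Appendix A Outline and Notation

Appendices B and C prove the error bounds, Appendix D the lower bounds, and Appendix E the fixed-confidence results. Appendix F contains three technical lemmas.

Fix $t\ge\max\{K,10\}$ and write $N_a=N_a(t)$. Norms are Euclidean, and $0/0=0$.

*Noise.* Let $W_a(n)=S_a(n)-n\mu_a$ and $\zeta_a=(X_{a,i}-\mu_a)_{i\le t}\in\mathbb R^t$. Let $\mathbf 1_n\in\mathbb R^t$ be the indicator of the first $n$ coordinates, and set
$$h_n=\sum_{i\le n}\frac1i,\qquad \phi_n=\frac1{h_n}\sum_{i\le n}i^{-3/2}\mathbf 1_i,\qquad v_n=\frac{\mathbf 1_n}{\sqrt n}-\phi_n .$$
Consider the subspaces $\mathrm{span}(\mathbf 1_s,\mathbf 1_n)$ for $1\le s\le n\le t$, and $\mathrm{span}(v_n)$ for $1\le n\le t$. Let $\xi_a$ be the largest norm of the orthogonal projection of $\zeta_a$ onto one of them. The $\xi_a$ are independent and do not depend on the algorithm. For $0\le s\le n\le t$,
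$$\xi_a^2\ge\frac{W_a(s)^2}{s}+\frac{(W_a(n)-W_a(s))^2}{n-s}. \tag{4}$$
Expanding the squares and dropping the term $(S_a(n)-S_a(s))^2/(n-s)$ gives
$$\xi_a^2\ge\frac{S_a(s)^2}{s}+n\mu_a^2-2\mu_aS_a(n). \tag{5}$$
Let $\beta=3\sqrt{\log t}$ and $y_a=(\xi_a-\beta)_+$. By Lemma 11,
$$\mathbb P(\|y\|\ge z)\le e^{1-z^2/2}\qquad\text{for all } z\ge0. \tag{6}$$

*Level.* For a rule that begins by pulling each arm once, let
$$L=\min_{K\le u\le t}\max_aZ_{a,u},\qquad x=(-L)_+ .$$
If $x>0$, let $s_a$ be the number of pulls of arm $a$ at a time attaining the minimum. If $x=0$, let $s_a=0$. In both cases,
$$s_a\le N_a,\qquad S_a(s_a)\le0,\qquad S_a(s_a)^2/s_a\ge x^2 .$$

## Appendix B Analysis of APGAI: Proof of Theorem 2

The key lemma holds on every sample path, for APGAI and for S-APGAI.

**Lemma 9.** *Let $0<d\le\Delta_a$ and $0\le n\le t$.*

*(a) If $a$ is good and $n\ge s_a$, then $\xi_a^2\ge x^2+nd^2-2dS_a(n)$.*

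*(b) If $a$ is good and $S_a(n)\le0$, then $\xi_a^2\ge x^2+nd^2$.*

*(c) If $a$ is bad, $n\ge s_a$ and $S_a(n)\ge0$, then $\xi_a^2\ge x^2+nd^2+2dS_a(n)$.*

*(d) If $a$ is bad and $S_a(n)\ge-x\sqrt n$, then $\Delta_a\sqrt n\le x+\xi_a$.*

*Proof.* Write $s=s_a$. For (a), we have $W_a(s)\le S_a(s)-sd\le0$, hence
$$W_a(s)^2/s\ge x^2+sd^2-2dS_a(s).$$
Let $w=W_a(n)-W_a(s)$. Since $\mu_a\ge d$,
$$\frac{w^2}{n-s}\ge-2dw-(n-s)d^2\ge(n-s)d^2-2d\big(S_a(n)-S_a(s)\big).$$
Adding these inequalities and using (4) proves (a). Part (b) follows from (a) applied at $\max\{n,s\}$, where the sum is nonpositive. Part (c) follows from (5). For (d), $n\Delta_a=W_a(n)-S_a(n)\le\sqrt n\,(\xi_a+x)$. ∎

*Dynamics of APGAI.* We claim that
$$Z_a(n)\ge L\ \text{ for all $a$ and } 1\le n<N_a,\qquad Z_a(N_a)\le L\ \text{ for all } a\ne a_{t+1}. \tag{7}$$
The first part holds because, after initialization, an arm is pulled only when its index is the largest.

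The second part follows by induction on $t$, and is clear at $t=K$. A pull changes only the index of the leading arm. If that arm remains the leader, the other indices are at most the old level and at most the new maximum, so they are at most the new level. If another arm becomes the leader, the new maximum is at most the old level, so it is the new level.

Suppose now that APGAI errs at time $t$. We show that
$$\sqrt{t'}\le2\beta\sqrt{H_1}+\sqrt\Lambda\,\|y\|. \tag{8}$$
Together with (6), this proves Theorem 2.

**Case 1: no good arm has a positive sum.** If $m\ge1$, let $F=\mathcal G$. If $m=0$, let $F=\{\hat a_t\}$, which consists of a bad arm with a positive sum. In both situations, the complement $F^c$ contains only bad arms, and $\Gamma_{|F|}(F^c)\le\Lambda$. By (7) and Lemma 9(b)–(d),
$$N_a\Delta_a^2\le\xi_a^2-x^2\quad(a\in F),\qquad \Delta_b\sqrt{N_b-1}\le x+\xi_b\quad(b\notin F). \tag{9}$$

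Let $x'=(x-\beta)_+$. For $a\in F$ we have $x\le\xi_a$, hence $x'\le y_a$. Moreover,
$$\sqrt{\xi_a^2-x^2}\le\beta+\sqrt{y_a^2-x'^2}.$$
This is clear if $x\le\beta$. Otherwise it follows from $\xi_a^2-x^2=y_a^2-x'^2+2\beta(y_a-x')$ and $y_a-x'\le\sqrt{y_a^2-x'^2}$. For $b\notin F$ we have $x+\xi_b\le2\beta+x'+y_b$. Minkowski's inequality now gives
$$\sqrt{t-K}\le2\beta\sqrt{H_1}+\Bigg(\sum_{a\in F}\frac{y_a^2-x'^2}{\Delta_a^2}+\sum_{b\notin F}\frac{(x'+y_b)^2}{\Delta_b^2}\Bigg)^{1/2}.$$
The first sum is at most $\Lambda\big(\sum_{a\in F}y_a^2-|F|x'^2\big)$. By Lemma 12, the second is at most $\Lambda\big(|F|x'^2+\sum_{b\notin F}y_b^2\big)$. The terms in $x'$ cancel, and (8) follows.

**Case 2: some good arm has a positive sum.** Then $\hat a_t=a_{t+1}$, and this arm is bad. By (7), $L>0$, so $x=0$. Also by (7), each good arm satisfies $Z_a(N_a)=\min_{1\le n\le N_a}Z_a(n)$. Lemmas 13 and 9(d) give
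$$N_a(1-4/h_{N_a})\le\xi_a^2/\Delta_a^2\quad(a\in\mathcal G),\qquad N_b-1\le\xi_b^2/\Delta_b^2\quad(b\in\mathcal B).$$
We have $h_n\ge\log(1+n)$, and $n/\log(1+n)=\int_0^1(1+n)^u\,du$ is concave in $n$. Hence $\sum_aN_a/h_{N_a}\le t/\log(1+t/K)$. Summing over the arms yields $t'\le\sum_a\xi_a^2/\Delta_a^2$. Since $\xi_a\le\beta+y_a$ and $\Delta_a^{-2}\le\Lambda$, Minkowski's inequality gives (8). ∎

## Appendix C Analysis of S-APGAI: Proof of Theorem 3

Let $t$ be in epoch $k\ge3$, so that $t>6K$ and $t_{k-2}<t/k$. Set $d=\Lambda^{-1/2}\le\Delta_{\min}$, $\kappa=\sqrt{t_{k-2}+2}$ and $j=\max\{m,1\}$.

Let $n_a$ be the total number of pulls of arm $a$ just after its last regular pull in $(t_{k-2},t]$, and $n_a=0$ if there is no such pull. Each arm has at most two forced pulls in this interval. Therefore
$$0\le N_a-n_a\le\kappa^2,\qquad \sum_an_a\ge t-t_{k-2}-2K. \tag{10}$$

A regular pull selects an arm whose index is positive or maximal, hence at least $-x$. By Lemma 9(d),
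$$n_b-1\le(x+\xi_b)^2/\Delta_b^2\qquad(b\in\mathcal B). \tag{11}$$

Call arm $a$ *open* if $S_a(n_a)>0$. Within an epoch, the regular pulls leave an arm only when its sum is nonpositive. So an open arm received the last regular pull of epoch $k-1$, or the latest regular pull of epoch $k$. In particular, at most two arms are open.

Suppose that S-APGAI errs at time $t$. We exhibit a set $F$ with $F^c\subseteq\mathcal B$ and $\Gamma_j(F^c)\le\Lambda$ such that
$$jx^2+d^2\sum_{a\in F}n_a\le\sum_{a\in F}\xi_a^2+2d\kappa\|\xi\|. \tag{12}$$

**Case 1: $m=0$.** Take $F=\{\hat a_t\}$ and apply Lemma 9(c) at $n=N_{\hat a_t}$.

**Case 2: $m\ge1$ and $\hat a_t=\emptyset$.** Take $F=\mathcal G$ and apply Lemma 9(b) at $n=N_a$.

**Case 3: $m\ge1$ and $r=\hat a_t$ is bad.** Take $F=\mathcal G\cup\{r\}$, and let $\Sigma=S_{r,t}=\max_aS_{a,t}>0$. Parts (b), (a) and (c) of Lemma 9 give, respectively,
$$\begin{aligned}
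\xi_a^2&\ge x^2+n_ad^2&&\text{if $a$ is good and not open},\\
\xi_a^2&\ge x^2+N_ad^2-2d\Sigma&&\text{if $a$ is good and open},\\
\xi_r^2&\ge N_rd^2+2d\Sigma.
\end{aligned}$$
If at most one good arm is open, adding these inequalities gives (12).

If two good arms are open, a term $-2d\Sigma$ remains. But then $r$ is not open, so $S_r(n_r)\le0$. Since $\mu_r<0$, inequalities (4) and (10) give
$$\Sigma\le S_r(N_r)-S_r(n_r)\le W_r(N_r)-W_r(n_r)\le\kappa\,\xi_r .$$
So (12) holds again.

*Conclusion.* By (11) and Lemma 12,
$$d^2\sum_{b\notin F}(n_b-1)\le jx^2+\sum_{b\notin F}\xi_b^2 .$$
Adding (12) and using (10), we obtain $d^2(t-t_{k-2}-3K)\le\|\xi\|^2+2d\kappa\|\xi\|$. Completing the square gives $\|\xi\|\ge d(\sqrt{t-3K}-\kappa)$. Since $\|\xi\|\le\|y\|+\beta\sqrt K$, the theorem follows from (6). ∎

## Appendix D Lower Bounds: Proofs of Theorem 4 and Corollary 6

All instances in this appendix are Gaussian. Let $\mathbb P^t_\mu$ be the law of the first $t$ rounds, including the algorithm's randomization. We use the chain rule for the Kullback–Leibler divergence, and the following consequence of the data-processing inequality: for every event $E$,
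$$\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q,\mathbb P)+\log2. \tag{13}$$

### D.1 Null-Optimality Determines the Allocation

**Lemma 10.** *For a null-optimal algorithm and a null instance $\lambda$, we have $N_a(t)/t\to w_a:=\lambda_a^{-2}/H_1(\lambda)$ in $\mathbb P_\lambda$-probability.*

*Proof.* We use the change of measure of Lai and Robbins (1985). Let $\ell=\log(1/\delta)$. Fix an arm $a$ and $\eta\in(0,1)$, and let $n=\lfloor2(1-\eta)\ell/\lambda_a^2\rfloor$. Obtain $\lambda'$ by replacing $\lambda_a$ with an $\varepsilon>0$ so small that $(1-\eta)(|\lambda_a|+\varepsilon)^2/\lambda_a^2<1-\eta/2$.

Let $E$ be the event that the algorithm stops with answer $\emptyset$ and $N_a(\tau_\delta)\le n$. Then $\mathbb P_{\lambda'}(E)\le\delta$. The log-likelihood ratio of $\lambda$ to $\lambda'$ is a random walk in the observations of arm $a$, with drift $(|\lambda_a|+\varepsilon)^2/2$ under $\lambda$. By the strong law, its maximum over $n$ steps is at most $(1-\eta/2)\ell$ with probability tending to $1$. Hence
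$$\mathbb P_\lambda(E)\le e^{(1-\eta/2)\ell}\delta+o(1)\to0 .$$
Under $\lambda$ and for small $\delta$, the algorithm stops almost surely, and answers $\emptyset$ with probability at least $1-\delta$. Thus $\mathbb P_\lambda(N_a(\tau_\delta)\le n)\to0$.

Let $D_a=N_a(\tau_\delta)/\ell-2\lambda_a^{-2}$. Since $\eta$ was arbitrary, the negative part of $D_a$ tends to $0$ in probability. It is bounded, so it tends to $0$ in $L^1$. Asymptotic optimality gives $\limsup_{\delta\to0}\sum_a\mathbb E_\lambda D_a\le0$, so each $D_a\to0$ in $L^1$.

Now take $\ell=t/(2H_1(\lambda))$. Then $\tau_\delta/t\to1$ and $N_a(\tau_\delta)/t\to w_a$ in probability. The sampling rule does not depend on $\delta$, so $|N_a(t)-N_a(\tau_\delta)|\le|t-\tau_\delta|$, which concludes the proof. ∎

Write a null instance as $\lambda_a=-1/g_a$ with $g_a>0$. Lemma 10 and the chain rule give
$$\frac1t\,\mathrm{KL}(\mathbb P^t_\lambda,\mathbb P^t_\mu)\to I(\lambda,\mu):=\sum_aw_a\frac{(\lambda_a-\mu_a)^2}2=\frac{\sum_a(1+\mu_ag_a)^2}{2\sum_ag_a^2}.$$

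### D.2 Instances with a Good Arm

Let $\mu$ have $m\ge1$. The event $\{\hat a_t=\emptyset\}$ is an error under $\mu$, and its probability tends to $1$ under any null $\lambda$. By (13),
$$\limsup_{t\to\infty}\frac1t\log\frac1{P^{\rm err}_\mu(t)}\le\inf_{\lambda\text{ null}}I(\lambda,\mu).$$

Let $g_a\to\infty$ for an arm of smallest gap, with the other coordinates fixed. Then $I(\lambda,\mu)\to\Delta_{\min}^2/2$.

If $\mathcal B\ne\emptyset$, let $\Gamma=\Gamma_m(\mathcal B)$ and $q_b=1/(\Gamma\Delta_b^2-1)$. Define $\lambda^\varepsilon$ by
$$g_a=\varepsilon\quad(a\in\mathcal G),\qquad g_b=(1+q_b)/\Delta_b\quad(b\in\mathcal B). \tag{14}$$
By the equality case of Lemma 12,
$$\lim_{\varepsilon\to0}I(\lambda^\varepsilon,\mu)=\frac{m+\sum_{b\in\mathcal B}q_b^2}{2\sum_{b\in\mathcal B}(1+q_b)^2/\Delta_b^2}=\frac1{2\Gamma}. \tag{15}$$
The infimum is therefore at most $1/(2\Lambda)$, which proves (i). ∎

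### D.3 Null Instances

Let $\mu$ be null, and let $r$ attain the maximum defining $\Lambda(\mu)$. Obtain $\mu'$ by changing the sign of $\mu_r$. Then $r$ is the only good arm of $\mu'$, and $\Lambda(\mu')=\Lambda(\mu)$. Put $\rho=1/(2\Lambda(\mu))$.

Build $\lambda^\varepsilon$ from $\mu'$ as in (14). The limit (15) does not depend on the mean of arm $r$, so $I(\lambda^\varepsilon,\mu')$ and $I(\lambda^\varepsilon,\mu)$ both tend to $\rho$. Fix $\eta\in(0,1)$, and choose $\lambda=\lambda^\varepsilon$ such that both are at most $(1+\eta)\rho$.

Let $\mathbb Q_t$ be the law of $t$ rounds in which observations follow $\lambda$ during the first $\lfloor(1-\eta)t\rfloor$ rounds, and $\mu'$ afterwards. Then
$$\mathrm{KL}(\mathbb Q_t,\mathbb P^t_{\mu'})\le\big((1-\eta^2)\rho+o(1)\big)t .$$
By hypothesis, $\mathbb P_{\mu'}(\hat a_t\ne r)\le e^{-(\rho-o(1))t}$. Applying (13) to the event $\{\hat a_t\ne r\}$ gives
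$$\mathbb Q_t(\hat a_t=r)\ge\eta^2-o(1).$$

Under $\mathbb Q_t$, the log-likelihood ratio $\log(d\mathbb Q_t/d\mathbb P^t_\mu)$ is the sum of the one-round divergences and a centered martingale of variance $O(t)$. By Lemma 10, the divergences in the first phase sum to at most $(1-\eta^2)\rho t+o(t)$ in probability. Each round of the second phase contributes at most $2\Delta_r^2$. So the log-likelihood ratio is at most $(\rho+2\eta\Delta_r^2)t$ with $\mathbb Q_t$-probability tending to $1$. It follows that
$$P^{\rm err}_\mu(t)\ge\mathbb P_\mu(\hat a_t=r)\ge\big(\eta^2-o(1)\big)\,e^{-(\rho+2\eta\Delta_r^2)t}.$$
Letting $t\to\infty$ and then $\eta\to0$ proves (ii). ∎

### D.4 Proof of Corollary 6

For APT, redefine $x=\max_{K\le u\le t}\min_a|Z_{a,u}|$ and $\Lambda=\max_r\Gamma_1([K]\setminus\{r\})$. Every arm satisfies $|S_a(N_a-1)|\le x\sqrt{N_a-1}$, and $|Z_a(s)|\ge x$ for some $1\le s\le N_a$. Hence
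$$\Delta_a\sqrt{N_a-1}-\xi_a\le x\le\Delta_a\sqrt{N_a}+\xi_a. \tag{16}$$
If arm $r$ is misclassified, then $\mu_rS_r(N_r)\le0$, and (5) gives $\xi_r^2\ge x^2+N_r\Delta_r^2$. So (9) holds with $F=\{r\}$, and the computation following (9) gives $\overline R\le2\Lambda$.

By (6) and (16), $\Delta_a\sqrt{N_a}=x+O(\sqrt{\log t})$ for all arms, with probability tending to $1$. Thus $N_a/t\to\Delta_a^{-2}/H_1$ in probability on every instance.

Let $r$ attain $\Lambda$. Take $g_b$ as in (14), with $[K]\setminus\{r\}$ in place of $\mathcal B$ and $m=1$. Set $\lambda_b=\mathrm{sign}(\mu_b)/g_b$ for $b\ne r$, and $\lambda_r=-\mathrm{sign}(\mu_r)/\varepsilon$. Reporting the signs of $\lambda$ has probability tending to $1$ under $\lambda$, and is an error under $\mu$. As in (15), $\lim_t\mathrm{KL}(\mathbb P_\lambda^t,\mathbb P_\mu^t)/t$ tends to $1/(2\Lambda)$ as $\varepsilon\to0$. Then (13) gives $\underline R\ge2\Lambda$. ∎

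## Appendix E Fixed Confidence: Proofs of Theorem 7 and Proposition 8

*Correctness.* A wrong answer at stopping implies that $-\mathrm{sign}(\mu_a)W_a(n)\ge\sqrt{2n\,c(n,\delta)}$ for some $a$ and $n\ge1$. This has probability at most $K\sum_{n\ge1}\delta/(2Kn^2)\le\delta$.

*Tail of the stopping time.* Let $\ell=\log(1/\delta)$, $\gamma=\sqrt{2c(t,\delta)}$ and $\bar\xi=\max_a\xi_a$. Suppose that $\tau_\delta>t$.

For APGAI, each pull after initialization was made on an arm with index in $(-\gamma,\gamma)$. Therefore
$$t\le K+H_1(\gamma+\bar\xi)^2. \tag{17}$$

For S-APGAI, let $k=O(\log t)$ be the current epoch. We have $x\le\gamma$. Applying Lemma 9(d) just before the last regular pull of a bad arm, if any, gives $N_b\le k+1+(\gamma+\bar\xi)^2/\Delta_b^2$. All sums are at most $\gamma\sqrt t$, since otherwise the recommended arm would trigger (3). So each good arm satisfies $N_a\Delta_a\le(\gamma+\bar\xi)\sqrt t$. Therefore
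$$t\le K(k+1)+H_{\mathcal B}(\gamma+\bar\xi)^2+(\gamma+\bar\xi)\sqrt t\sum_{a\in\mathcal G}\Delta_a^{-1}. \tag{18}$$

By (6), $\bar\xi\le5\sqrt{\log t}$ except with probability $e/t^2$. On this event, $\gamma+\bar\xi\le\sqrt{2\ell}+O(\sqrt{\log t})$. For APGAI, fix any $\alpha>2H_1$. For S-APGAI, fix any $\alpha$ such that
$$2H_{\mathcal B}/\alpha+\sqrt{2/\alpha}\sum_{a\in\mathcal G}\Delta_a^{-1}<1 .$$
For small $\delta$, inequality (17), respectively (18), fails on this event for every $t\ge\alpha\ell$. Hence $\mathbb P(\tau_\delta>t)\le e/t^2$ for those $t$, and
$$\mathbb E[\tau_\delta]/\ell=\mathbb E\big[\min\{\tau_\delta/\ell,\alpha\}\big]+o(1). \tag{19}$$
On a null instance, every $\alpha>2H_1$ is allowed for both algorithms. This proves Theorem 7 when $m=0$.

*S-APGAI when $m\ge1$.* By the law of the iterated logarithm, almost surely $\sup_{n\ge k}|S_a(n)/n-\mu_a|=o(k^{-1/3})$ for each arm. At Step 2 of epoch $k$, each arm has at least $k$ observations. So for all large $k$, Step 2 selects the lowest-numbered best arm $a^\star$. Its sum stays positive, and it receives all regular pulls.

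The other arms thus receive $O(\log t)$ pulls. Almost surely, $\hat a_t=a^\star$ for all large $t$, and $Z_{a^\star,t}\sim\mu_\star\sqrt t$. Therefore $\limsup_{\delta\to0}\tau_\delta/\ell\le2\mu_\star^{-2}$ almost surely. The reverse Fatou lemma applied to (19) completes the proof of Theorem 7. ∎

*Proof of Proposition 8.* Almost surely, $M_b=-\infty$ for bad arms, and the infimum $M_a$ is attained for good arms. Indices of different arms are almost surely distinct. So there is a unique maximizer $J$ of $M_a$, and it is good.

For a good arm $a$, the event $\{J=a\}$ occurs if $S_a(n)>0$ for all $n\ge1$ and $X_{b,1}<0$ for all $b\ne a$. A random walk with positive drift stays positive with positive probability, so $p_a>0$.

Each arm $b\ne J$ has some $n$ with $Z_b(n)<M_J$, and it is never pulled again once it has $n$ observations. Thus $N_J(t)=t-O(1)$, $\hat a_t=J$ for all large $t$, and $Z_{J,t}\sim\Delta_J\sqrt t$. Since $\tau_\delta\to\infty$, rule (3) gives $\tau_\delta/\ell\to2\Delta_J^{-2}$ almost surely. This limit is below $\alpha$, so bounded convergence in (19) concludes the proof. ∎

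## Appendix F Concentration and Other Technical Results

**Lemma 11.** *Inequality (6) holds.*

*Proof.* Let $\Pi$ be the projection onto a subspace of dimension at most $2$, and let $g$ be an independent standard Gaussian vector in that subspace. For $0\le u<1$, the sub-Gaussian property gives
$$\mathbb E e^{u\|\Pi\zeta_a\|^2/2}=\mathbb E e^{\sqrt u\langle g,\zeta_a\rangle}\le\mathbb E e^{u\|g\|^2/2}\le\frac1{1-u}.$$
Markov's inequality with $u=1-2/\sigma^2$ yields $\mathbb P(\|\Pi\zeta_a\|\ge\sigma)\le(\sigma^2/2)e^{1-\sigma^2/2}$ for $\sigma\ge\sqrt2$.

Take $\sigma=\beta+z$ with $z\ge0$, and use $\sigma^2\le\beta^2e^{2z/\beta}$ and $\beta\ge2$. A union bound over the at most $t^2$ subspaces gives
$$\mathbb P(y_a>z)\le\frac{9e\log t}{2t^{5/2}}\,e^{-z-z^2/2}\le\frac1t\,e^{-z-z^2/2},$$
since $t\ge10$. Therefore
$$\mathbb Ee^{y_a^2/2}=1+\int_0^\infty ze^{z^2/2}\,\mathbb P(y_a>z)\,dz\le1+\frac1t .$$
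By independence and $K\le t$, we get $\mathbb Ee^{\|y\|^2/2}\le e$. Markov's inequality concludes the proof. ∎

**Lemma 12.** *For all $A\subseteq[K]$, $j\ge1$ and reals $z_0,(z_b)_{b\in A}$,*
$$\sum_{b\in A}\frac{(z_0+z_b)^2}{\Delta_b^2}\le\Gamma_j(A)\Big(jz_0^2+\sum_{b\in A}z_b^2\Big).$$
*Equality holds for $z_0=1$ and $z_b=q_b:=1/(\Gamma_j(A)\Delta_b^2-1)$. For $A\ne\emptyset$,*
$$\frac{H_A}j+\min_{b\in A}\Delta_b^{-2}\le\Gamma_j(A)\le\frac{H_A}j+\max_{b\in A}\Delta_b^{-2}.$$

*Proof.* Write $\Gamma=\Gamma_j(A)$. By Cauchy–Schwarz,
$$(z_0+z_b)^2\le(1+1/q_b)(q_bz_0^2+z_b^2)=\Gamma\Delta_b^2\,(q_bz_0^2+z_b^2),$$
with equality when $z_b=q_bz_0$. Divide by $\Delta_b^2$, sum over $b$, and use $\sum_bq_b=j$. The two-sided bound follows by writing (1) as $j=\sum_b\Delta_b^{-2}/(\Gamma-\Delta_b^{-2})$ and bounding the denominators. ∎

The lower bound $\Lambda\ge H_1$ in (2) follows by removing an arm $r$ of largest gap.

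**Lemma 13.** *If $a$ is good, $1\le n\le t$ and $Z_a(n)=\min_{1\le i\le n}Z_a(i)$, then $n\Delta_a^2(1-4/h_n)\le\xi_a^2$.*

*Proof.* We may assume that $h_n>4$. Hardy's inequality states that $\sum_i(\langle\mathbf 1_i,f\rangle/i)^2\le4\|f\|^2$ for every $f$ (Hardy et al., 1952, Theorem 326). With Cauchy–Schwarz, it gives
$$\langle\phi_n,f\rangle=\frac1{h_n}\sum_{i\le n}i^{-1/2}\,\frac{\langle\mathbf 1_i,f\rangle}i\le\frac{2\|f\|}{\sqrt{h_n}} .$$
Hence $\|\phi_n\|^2\le4/h_n<1$.

The unit vector $e_n=\mathbf 1_n/\sqrt n=v_n+\phi_n$ lies within distance $\|\phi_n\|$ of $\mathrm{span}(v_n)$, and $\langle v_n,e_n\rangle\ge1-\|\phi_n\|>0$. Therefore $\langle v_n,e_n\rangle\ge\|v_n\|\sqrt{1-4/h_n}$. By hypothesis,
$$\langle v_n,\zeta_a\rangle+\Delta_a\sqrt n\,\langle v_n,e_n\rangle=Z_a(n)-\frac1{h_n}\sum_{i\le n}\frac{Z_a(i)}i\le0 .$$
Thus $\xi_a\ge|\langle v_n,\zeta_a\rangle|/\|v_n\|\ge\Delta_a\sqrt{n(1-4/h_n)}$. ∎
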